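\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\Normal{{\mathcal N}}
\newcommand\cP{{\mathcal P}}
\newcommand\R{{\mathbb R}}
\newcommand\dto{\overset{d}{\to}}
\newcommand\bra[1]{\langle #1 \rangle}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Beta Laguerre ensembles and their high temperature limits in convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At high temperature, the empirical distribution of beta Laguerre ensembles is known to converge to a probability measure $\nu_{\gamma,c}$ of associated Laguerre polynomials. This paper compares that limit with an ensemble of fixed size. We show that for all $N\ge1$, $M>N$ and $\beta>0$, the mean empirical distribution is smaller in convex order than $\nu_{N/M,\beta N/2}$, and that their Zolotarev distance of order two is exactly $1/(2M)$. The order extends to a class of weights satisfying explicit monotonicity and confinement conditions. When $N/M\to\gamma\in(0,1)$, $\beta N\to2c\in(0,\infty]$ and $\beta$ is bounded, we deduce an explicit centering in the central limit theorem for test functions with a continuous second derivative of polynomial growth. The proof combines a maximum principle with a negative correlation inequality valid for every $\beta>0$.
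\end{abstract}

\section{Introduction}

For $\beta>0$ and a real number $M>N$, the beta Laguerre ($\beta$-Laguerre) ensemble is the law of $N$ positive particles with joint density proportional to
\begin{equation}\label{bLE}
	\prod_{i<j}|\lambda_j-\lambda_i|^\beta\prod_{i=1}^N\lambda_i^{\frac\beta2(M-N+1)-1}e^{-\frac{\beta M}2\lambda_i}.
\end{equation}
For integer $M$ and $\beta=1,2$, the particles are the eigenvalues of real and complex Wishart matrices. Let $L_N=N^{-1}\sum_i\delta_{\lambda_i}$ be the empirical distribution, and write $\bra{\mu,f}=\int f\,d\mu$.

Suppose that $N/M\to\gamma\in(0,1)$ and that $\beta$ varies with $N$. Trinh and Trinh \cite{TT} proved that if $\beta N\to\infty$, then $L_N$ converges to the Marchenko--Pastur distribution $mp_\gamma$, whose support has the endpoints $\lambda_\pm=(1\pm\sqrt\gamma)^2$. If $\beta N\to2c\in(0,\infty)$, the limit is a rescaled associated Laguerre measure $\nu_{\gamma,c}$, found earlier in \cite{ABMV} and recalled in Section~2. They also proved that in both regimes, for $f$ with a continuous derivative of polynomial growth,
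\begin{equation}\label{TT-CLT}
	\sqrt\beta\,N\big(\bra{L_N,f}-\Ex[\bra{L_N,f}]\big)\dto\Normal(0,\sigma_{f,c}^2),\qquad c\in(0,\infty].
\end{equation}

The mean $\Ex[\bra{L_N,f}]$ has mostly been studied by asymptotic expansions, one regime at a time. Its $1/N$ correction for polynomial $f$ was found in \cite{DE06} for fixed $\beta$, and in \cite{FM} for fixed $\beta N$. For one-cut regular analytic potentials on the line and $N^{-1+\delta}\ll\beta\le1$, a central limit theorem with deterministic centering was proved in \cite{DLP}. There, both the number of correction terms and the smoothness required of $f$ depend on $\delta$, and the authors point out that the high temperature limit, taken with an $N$-dependent parameter, should be a more precise centering. Comparisons at finite $N$ are known for particular statistics, such as the largest eigenvalue \cite{Bas} and fractional moments at $\beta=2$ \cite{BD,Hut}.

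The aim of this paper is to answer a non-asymptotic question. Every ensemble \eqref{bLE}, at any temperature, singles out one of the limiting measures, namely
\[
	\nu_N:=\nu_{N/M,\,\beta N/2}.
\]
Does the ensemble always lie on the same side of this measure? We show that it does, in the sense of convex order, and that the size of the gap does not depend on $\beta$. Here are the two main results.

\begin{theorem}[Domination by the limit distribution]\label{thm:order}
Let $N\ge1$, $M>N$ and $\beta>0$.
\begin{itemize}
\item[\rm(i)] For every convex function $f\colon(0,\infty)\to\R$,
\[
	\Ex[\bra{L_N,f}]\le\bra{\nu_N,f},
\]
the value $+\infty$ being allowed. Moreover, there is a probability measure $\pi_N$ on $(0,\infty)$, depending only on $(N,M,\beta)$, such that
\begin{equation}\label{gap}
	\bra{\nu_N,f}-\Ex[\bra{L_N,f}]=\frac1{2M}\bra{\pi_N,f''}
\end{equation}
for every $f\in C^2([0,\infty))$ with $f''$ of polynomial growth. In particular,
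\begin{equation}\label{Zolotarev}
	\sup_{|f''|\le1}\big|\bra{\nu_N,f}-\Ex[\bra{L_N,f}]\big|=\frac1{2M}.
\end{equation}
\item[\rm(ii)] Assume that $\beta(M-N+1)>2$. Let $\nu_N^+$ be the image of $\nu_{N/(M+1),\,\beta N/2}$ under $x\mapsto(M+1)x/M$. If $x\mapsto f(1/x)$ is convex on $(0,\infty)$, then
\[
	\Ex[\bra{L_N,f}]\le\bra{\nu_N^+,f}.
\]
\end{itemize}
\end{theorem}

The left side of \eqref{Zolotarev} is the Zolotarev distance of order two. Under the assumption in (ii), the two parts combine to give
\[
	\bra{\nu_N,f}\le\Ex[\bra{L_N,f}]\le\bra{\nu_N^+,f}
\]
for functions such as $x^r$ with $0<r<1$, and $\log(1+tx)$ with $t>0$.

\begin{theorem}[Fluctuations with explicit centering]\label{thm:CLT}
Let $f\in C^2([0,\infty))$ with $f''$ of polynomial growth. Let $N\to\infty$ with $N/M\to\gamma\in(0,1)$ and $\beta N\to2c\in(0,\infty]$.
\begin{itemize}
\item[\rm(i)] The quantity $N(\bra{\nu_N,f}-\Ex[\bra{L_N,f}])$ converges to a limit $b_c(f)$, which depends only on $f,\gamma$ and $c$. For $c=\infty$,
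\begin{equation}\label{b-infinity}
	b_\infty(f)=\frac{f(\lambda_-)+f(\lambda_+)}4-\frac1{2\pi}\int_{\lambda_-}^{\lambda_+}\frac{f(x)\,dx}{\sqrt{(\lambda_+-x)(x-\lambda_-)}}.
\end{equation}
\item[\rm(ii)] If $\beta$ stays bounded, then
\[
	\sqrt\beta\bigg(\sum_{i=1}^Nf(\lambda_i)-N\bra{\nu_N,f}+b_c(f)\bigg)\dto\Normal(0,\sigma_{f,c}^2).
\]
If $\beta\to0$, the term $b_c(f)$ can be dropped.
\end{itemize}
\end{theorem}

The Gaussian limit in (ii) comes from \eqref{TT-CLT}. The new point is the centering, which needs only two derivatives, however slowly $\beta N$ diverges.

For a monomial $f$ and large $N$, the inequality in Theorem~\ref{thm:order}(i) can be read off from the tridiagonal model. General convex functions need a different argument. We show that the particles on the two sides of any point are negatively correlated, in the sense of Lemma~\ref{lem:negative}. This turns the first loop equation, which involves the two-point function, into a closed inequality for the mean measure. The limit satisfies the same relation with equality, and a maximum principle compares the two. To our knowledge, neither Theorem~\ref{thm:order} nor Lemma~\ref{lem:negative} for general $\beta$ is in the literature. The earlier ideas on which the proofs draw are credited where they are used.

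Section~2 recalls the limiting measures and derives the loop equations. Section~3 contains the proof of Theorem~\ref{thm:order} and its extension to other weights, including Jacobi weights (Theorem~\ref{thm:general}). Theorem~\ref{thm:CLT} is proved in Section~4.

\section{Associated Laguerre measures and loop equations}

\subsection{Tridiagonal model and associated Laguerre measures}

Let $B_N$ be the $N\times N$ lower bidiagonal matrix with independent entries
\[
	B_N(i,i)\sim\frac{\chi_{\beta(M-i+1)}}{\sqrt{\beta M}},\qquad B_N(i+1,i)\sim\frac{\chi_{\beta(N-i)}}{\sqrt{\beta M}}.
\]
The eigenvalues of $J_N=B_NB_N^t$ have the law \eqref{bLE} \cite{DE02}. Moreover \cite[Sections 2 and 3]{TT},
\begin{equation}\label{same-mean}
	\Ex[\bra{L_N,x^r}]=\Ex[(J_N)^r(1,1)],\qquad r=0,1,\dots.
\end{equation}

For $\alpha>-1$ and $c>0$, put
\[
	W_{\alpha,c}=\begin{pmatrix}
	\sqrt{\alpha+c+1}\\
	\sqrt{c+1}&\sqrt{\alpha+c+2}\\
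	&\sqrt{c+2}&\sqrt{\alpha+c+3}\\
	&&\ddots&\ddots
	\end{pmatrix},\qquad J_{\alpha,c}=W_{\alpha,c}W_{\alpha,c}^t.
\]
The associated Laguerre measure $\mu_{\alpha,c}$ is the unique probability measure with moments $(J_{\alpha,c})^r(1,1)$. For $\gamma\in(0,1)$, the measure $\nu_{\gamma,c}$ is the image of $\mu_{c/\gamma-c-1,\,c}$ under $x\mapsto\gamma x/c$.

\begin{lemma}[\cite{ILV}; see also {\cite[Lemma 2.1]{TT}}]\label{lem:ILV}
Let $\Psi$ be Tricomi's confluent hypergeometric function. The measure $\mu_{\alpha,c}$ has a density on $(0,\infty)$ proportional to $x^\alpha e^{-x}|\Psi(c,-\alpha;xe^{-i\pi})|^{-2}$, and
\[
	g(t):=\int\frac{d\mu_{\alpha,c}(x)}{x+t}=\frac{\Psi(c+1,1-\alpha;t)}{\Psi(c,-\alpha;t)},\qquad t>0.
\]
\end{lemma}

We need three consequences. First, the density is continuous on $(0,\infty)$, since a zero of the analytic function $\Psi(c,-\alpha;xe^{-i\pi})$ would make it non-integrable. Second, $\Psi(a,b;0+)=\Gamma(1-b)/\Gamma(a-b+1)$ for $b<1$, so that
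\begin{equation}\label{inverse-mean}
	\bra{\mu_{\alpha,c},x^{-1}}=g(0+)=1/\alpha\qquad(\alpha>0).
\end{equation}
Third, $y(t)=\Psi(c,-\alpha;t)$ satisfies $y'=-cgy$ and Kummer's equation $ty''=(t+\alpha)y'+cy$. This gives the Riccati equation (cf.~\cite{ABMV,FM})
\begin{equation}\label{Riccati}
	tg'-(t+\alpha)g-ctg^2+1=0.
\end{equation}

\subsection{Loop equations}

Until the end of Section~3, we write $\kappa=\beta/2$ and $c=\kappa N$. To treat both parts of Theorem~\ref{thm:order} at once, we allow more general weights. Call $h\in C^1((0,\infty))$ \emph{admissible} if
\[
	h'>0,\qquad h'(x)\text{ is nonincreasing},\qquad x^2h'(x)\text{ is nondecreasing}.
\]
We consider pairs $(s,h)$ of the following two kinds.
\begin{itemize}
\item[(A)] $s=1$, and $h$ is admissible with $h(0+)<-c$ and $h(\infty)>c$. These limits may be infinite.
\item[(B)] $s=0$, and $h(x)=1-\alpha/x$ with $\alpha>0$. This function is also admissible.
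\end{itemize}
Let $(x_1,\dots,x_N)\in(0,\infty)^N$ have the density
\begin{equation}\label{general}
	p=const\times\prod_{i<j}|x_j-x_i|^\beta\prod_{i=1}^Nw(x_i),
\end{equation}
where
\begin{equation}\label{weight}
	w(x)=x^{-s(1+\kappa(N-1))}\exp\Big(-\int_1^x\frac{h(t)}{t^s}\,dt\Big).
\end{equation}
Let $m$ be the law of $x_1$, that is, the mean empirical distribution.

The scaled particles $x_i=\kappa M\lambda_i$ of \eqref{bLE} have the weight $x^\alpha e^{-x}$ with $\alpha=\kappa(M-N+1)-1$. They belong to case (A) with $h(x)=x-\kappa M$. When $\alpha>0$, they also belong to case (B).

Let $\cP$ be the set of probability measures $\mu$ on $(0,\infty)$ which have a continuous density, also denoted by $\mu$, and satisfy $\bra{\mu,|h|}<\infty$ and $\bra{\mu,h}=0$. Define
\begin{equation}\label{kernel}
	K(x,y)=\frac{x^s+y^s}{x-y}=\frac{2y^s}{x-y}+s=\frac{2x^s}{x-y}-s,
\end{equation}
and for $u>0$,
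\begin{align*}
	I_\mu(u)&=\iint_{x>u>y}K(x,y)\,d\mu(x)\,d\mu(y),\\
	T\mu(u)&=u^s\mu(u)+cI_\mu(u)-\int_u^\infty h\,d\mu.
\end{align*}
The function $I_\mu$ is finite and continuous whenever $\mu$ is a finite measure with a locally bounded density. Indeed, locally uniformly in $u$, the region $x-y<\eta$ contributes $O(\eta)$, and $K$ is bounded on the remaining region.

\begin{lemma}\label{lem:loop}
In both cases $m\in\cP$, and for $u>0$,
\begin{equation}\label{loop}
	u^sm(u)+\frac\kappa N\,\Ex\bigg[\sum_{i,j:\ x_i>u>x_j}K(x_i,x_j)\bigg]=\int_u^\infty h\,dm.
\end{equation}
\end{lemma}

\begin{proof}
We first check that $p$ can be normalized, that $m$ has a continuous density, that $h(x_1)$ and $K(x_1,x_2)$ are integrable, and that $x_1^sp\to0$ as $x_1\to0$ or $\infty$. (For $N=1$, omit all terms involving $x_2$.) In case (B) these facts hold because $\alpha>0$ and $|x_1-x_2|^{\beta-1}$ is locally integrable.

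In case (A), put $U(\theta)=\int_0^\theta h(e^t)\,dt$. The variables $\theta_i=\log x_i$ have a density proportional to
\[
	\prod_{i<j}\Big|2\sinh\frac{\theta_j-\theta_i}2\Big|^\beta\prod_ie^{-U(\theta_i)}
	\le\min(1,|\theta_1-\theta_2|)^\beta\prod_iv(\theta_i),\qquad v(\theta)=e^{c|\theta|-U(\theta)}.
\]
Here we used $2\sinh(d/2)\le\min(1,d)e^{d/2}$ for $d\ge0$. Choose $\delta>0$ such that
\begin{equation}\label{delta}
	|h|\ge c+2\delta\quad\text{outside a compact subset of }(0,\infty).
\end{equation}
For large $|\theta|$, the function $v$ decreases in $|\theta|$, is $O(e^{-2\delta|\theta|})$, and satisfies $|U'|v\le const\times|v'|$. Hence $(1+|U'|)v$ is integrable. In addition,
\begin{equation}\label{coth}
	|K(x_1,x_2)|=\coth\frac{|\theta_1-\theta_2|}2\le1+\frac2{|\theta_1-\theta_2|}.
\end{equation}
The four facts follow from these bounds and dominated convergence.

For fixed $x_2,\dots,x_N$, the function $x_1^sp$ is locally absolutely continuous in $x_1$. By \eqref{weight} and the last expression in \eqref{kernel},
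\[
	\frac{\partial}{\partial x_1}(x_1^sp)=\Big(-h(x_1)+\kappa\sum_{j\ge2}K(x_1,x_j)\Big)p.
\]
Integrate over $x_1>u$ and over the other variables. Since $K$ is antisymmetric, the region $x_j>u$ contributes nothing to the $j$th term, and \eqref{loop} follows by exchangeability. Integrating over $x_1>0$ instead gives $\bra{m,h}=0$.
\end{proof}

\begin{lemma}\label{lem:mean-field}
Let $\alpha>-1$ and $\mu=\mu_{\alpha,c}$. Then $\mu\in\cP$ and $T\mu=0$ for $s=1$, $h(x)=x-(\alpha+c+1)$. If $\alpha>0$, the same holds for $s=0$, $h(x)=1-\alpha/x$.
\end{lemma}

\begin{proof}
We have $\mu\in\cP$ because of $J_{\alpha,c}(1,1)=\alpha+c+1$ and \eqref{inverse-mean}, respectively. For $t>0$, let $\varphi(x)=1/t-1/(x+t)$. By Fubini's theorem,
\[
	\int_0^\infty\frac{T\mu(u)}{(u+t)^2}\,du=\bra{\mu,x^s\varphi'}+\frac c2\iint\frac{x^s+y^s}{(x+t)(y+t)}\,d\mu(x)\,d\mu(y)-\bra{\mu,h\varphi},
\]
all integrals being absolutely convergent. The right side equals
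\[
\begin{cases}
	(g+tg')+cg(1-tg)+1-(t+\alpha+c+1)g,&s=1,\\
	-g'+cg^2-\big(1-(t+\alpha)g\big)/t,&s=0.
\end{cases}
\]
Both expressions vanish by \eqref{Riccati}. Since $(u+t)^{-2}=\int_0^\infty re^{-rt}e^{-ru}\,dr$, two applications of the uniqueness theorem for Laplace transforms show that the continuous function $T\mu$ is zero.
\end{proof}

\section{Domination by the limit distribution}

\subsection{Negative correlation across a point}

We use the FKG inequality in the following form \cite{KR}. If a probability density $q$ on a product of intervals satisfies
\begin{equation}\label{lattice}
	q(z\vee z')\,q(z\wedge z')\ge q(z)\,q(z'),
\end{equation}
then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance under $q$. By truncation, one of the two may be merely integrable.

The ordered particles of a beta ensemble are known to satisfy \eqref{lattice}; see \cite{BKM}. Conditioning on extreme particles then compares ensembles of different sizes, as in \cite[Lemma 2.3.2]{Gap}. We use these two ideas after conditioning on the number of particles below a given point.

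\begin{lemma}\label{lem:negative}
Let $\beta>0$, and let $w$ be any positive continuous weight for which \eqref{general} can be normalized. Fix $u>0$. Let $F\ge0$ be bounded and nonincreasing on $(u,\infty)$, and let $G\ge0$ be bounded and nondecreasing on $(0,u)$. Then
\[
	X=\sum_{i:\ x_i>u}F(x_i)\quad\text{and}\quad Y=\sum_{j:\ x_j<u}G(x_j)
\]
satisfy $\Ex[XY]\le\Ex[X]\,\Ex[Y]$.
\end{lemma}

\begin{proof}
For $N=1$ we have $XY=0$, so let $N\ge2$. For $n\in\{N-1,N\}$ and $0\le k\le n$, let $\Ex_{n,k}$ denote the expectation under
\[
	q_{n,k}(z)=const\times\prod_{i<j}(z_j-z_i)_+^\beta\prod_{i=1}^nw(z_i),\qquad z\in(0,u)^k\times(u,\infty)^{n-k}.
\]
This can be normalized also for $n=N-1$, because $\int_1^2w(t)\prod_{i<N}|t-z_i|^\beta dt$ has a positive lower bound independent of $z$.

Each factor $(z_j-z_i)_+^\beta$ satisfies \eqref{lattice}, being a log-concave function of $z_j-z_i$. Hence so does $q_{n,k}$. The sums $X$ and $Y$ make sense for any number of particles. On the product set above, $X$ is nonincreasing and $Y$ is nondecreasing. Therefore
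\begin{equation}\label{conditional}
	\Ex_{N,k}[XY]\le\Ex_{N,k}[X]\,\Ex_{N,k}[Y].
\end{equation}

Let $0\le k\le N-1$. Under $q_{N,k}$, the largest particle $t$ lies above $u$. Given $t$, the other particles have the density $q_{N-1,k}$ reweighted by the nonincreasing function $\prod_i(t-z_i)_+^\beta$. Removing $t$ leaves $Y$ unchanged and does not increase $X$. The FKG inequality for $q_{N-1,k}$ thus gives
\[
	\Ex_{N,k}[X]\ge\Ex_{N-1,k}[X],\qquad\Ex_{N,k}[Y]\le\Ex_{N-1,k}[Y].
\]
Under $q_{N,k+1}$, the smallest particle $t$ lies below $u$. Given $t$, the other particles have the same density $q_{N-1,k}$, now reweighted by the nondecreasing function $\prod_i(z_i-t)_+^\beta$. Removing $t$ leaves $X$ unchanged and does not increase $Y$. Thus
\[
	\Ex_{N,k+1}[X]\le\Ex_{N-1,k}[X],\qquad\Ex_{N,k+1}[Y]\ge\Ex_{N-1,k}[Y].
\]
Consequently $\Ex_{N,k}[X]$ is nonincreasing in $k$, while $\Ex_{N,k}[Y]$ is nondecreasing in $k$.

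Let $p_k$ be the probability that exactly $k$ particles lie below $u$. Given this event, the ordered particles have the density $q_{N,k}$. By \eqref{conditional} and Chebyshev's inequality for oppositely ordered sequences,
\[
	\Ex[XY]\le\sum_kp_k\,\Ex_{N,k}[X]\,\Ex_{N,k}[Y]\le\Ex[X]\,\Ex[Y].\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sub}
In cases {\rm(A)} and {\rm(B)}, the mean measure satisfies $Tm\ge0$.
\end{corollary}

\begin{proof}
For $x>u>y$,
\[
	K(x,y)=s+2\int_0^\infty e^{-t(x-u)}\cdot y^se^{-t(u-y)}\,dt.
\]
This is a positive mixture of products $F(x)G(y)$ as in Lemma~\ref{lem:negative}. Hence the expectation in \eqref{loop} is at most $N^2I_m(u)$. Since $c=\kappa N$, the claim follows.
\end{proof}

\subsection{A comparison principle}

Comparison principles for the mean field Dyson equation, written in terms of distribution functions, were developed in \cite{BDLL}. The following stationary version works with integrated distribution functions.

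\begin{lemma}\label{lem:comparison}
Let $h$ be admissible and $s\in\{0,1\}$. If $\mu,\nu\in\cP$ and $T\mu\ge T\nu$, then
\[
	\bra{\mu,f\circ h}\le\bra{\nu,f\circ h}
\]
for every convex function $f$ on the interval $h((0,\infty))$.
\end{lemma}

\begin{proof}
Since $\mu-\nu$ annihilates $1$ and $h$, we may put
\[
	\Phi(u)=\bra{\mu-\nu,(h-h(u))_+}=\bra{\mu-\nu,(h(u)-h)_+}.
\]
A convex function is an affine function plus a positive mixture of functions $(\cdot-a)_+$ and $(a-\cdot)_+$. It is therefore enough to show that $\Phi\le0$.

The two expressions for $\Phi$ show that it tends to zero at $\infty$ and at $0$. With $D(u)=(\mu-\nu)((u,\infty))$, we have
\[
	\Phi'=-h'D,\qquad D'=\nu-\mu,\qquad D(0+)=D(\infty)=0.
\]
Suppose that $\Phi$ takes a positive value, and let $u$ be a point where it attains its maximum. Then $D(u)=0$. Also $\mu(u)\le\nu(u)$, since otherwise $\Phi$ would increase just to the right of $u$. Finally, $D(u)=0$ gives $\int_u^\infty h\,d(\mu-\nu)=\Phi(u)>0$. Hence the inequality
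\begin{equation}\label{I-comparison}
	I_\mu(u)\le I_\nu(u)
\end{equation}
will imply $T\mu(u)<T\nu(u)$, a contradiction.

To prove \eqref{I-comparison}, first fix $y<u$. Integration by parts, with $\partial_xK=-2y^s/(x-y)^2$, gives
\[
	\int_u^\infty K(x,y)\,d(\mu-\nu)(x)=2y^s\int_u^\infty\frac{\Phi'(x)}{(x-y)^2h'(x)}\,dx.
\]
The denominator equals $(1-y/x)^2\,x^2h'(x)$, so it is positive and nondecreasing in $x$. By the second mean value theorem, the integral on the right, restricted to $[u,R]$, is a positive multiple of $\Phi(\xi)-\Phi(u)$ for some $\xi\in[u,R]$. Letting $R\to\infty$, we obtain
\begin{equation}\label{right}
	\int_u^\infty K(x,y)\,d(\mu-\nu)(x)\le0.
\end{equation}
Next fix $x>u$. Since $\partial_yK=2x^s/(x-y)^2$,
\[
	\int_0^uK(x,y)\,d(\mu-\nu)(y)=-2x^s\int_0^u\frac{\Phi'(y)}{(x-y)^2h'(y)}\,dy.
\]
This denominator is positive and nonincreasing in $y$. The last integral, restricted to $[\eta,u]$, is therefore a positive multiple of $\Phi(u)-\Phi(\xi)$ for some $\xi\in[\eta,u]$. Letting $\eta\to0$, we obtain
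\begin{equation}\label{left}
	\int_0^uK(x,y)\,d(\mu-\nu)(y)\le0.
\end{equation}
Integrate \eqref{right} against $d\mu(y)$ on $(0,u)$, integrate \eqref{left} against $d\nu(x)$ on $(u,\infty)$, and add. Fubini's theorem applies because $I_{\mu+\nu}(u)<\infty$, and the result is \eqref{I-comparison}.
\end{proof}

\subsection{Laguerre weights}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:order}}]
Let $m$ be the mean measure of the scaled particles $x_i=\kappa M\lambda_i$.

(i) Use case (A) with $h(x)=x-\kappa M$. The scaling sends $\nu_N$ to $\mu_{\kappa(M-N)-1,\,c}$, which belongs to $\cP$ and is annihilated by $T$, by Lemma~\ref{lem:mean-field}. Since $h$ is affine, Corollary~\ref{cor:sub} and Lemma~\ref{lem:comparison} give the inequality for all convex $f$.

In particular,
\[
	\Theta(u):=\bra{\nu_N,(x-u)_+}-\Ex[\bra{L_N,(x-u)_+}]\ge0.
\]
Both $\nu_N$ and the mean of $L_N$ have first moment $1$ and finite moments of all orders. Taylor's formula $f(x)=f(0)+f'(0)x+\int_0^\infty(x-u)_+f''(u)\,du$ then yields
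\[
	\bra{\nu_N,f}-\Ex[\bra{L_N,f}]=\int_0^\infty f''(u)\Theta(u)\,du.
\]
By \eqref{same-mean} and the definition of $\nu_N$,
\[
	\Ex[\bra{L_N,x^2}]=1+\frac1{\kappa M}+\frac{N-1}M,\qquad\bra{\nu_N,x^2}=1+\frac{c+1}{\kappa M}.
\]
These differ by $1/M$, so $\int\Theta=1/(2M)$. Thus \eqref{gap} holds with $d\pi_N=2M\Theta(u)\,du$. The supremum in \eqref{Zolotarev} is attained at $f(x)=x^2/2$.

(ii) Use case (B) with $\alpha=\kappa(M-N+1)-1>0$. The scaling sends $\nu_N^+$ to $\mu_{\alpha,c}$. Since $h$ is affine in $1/x$, the claim follows from Lemma~\ref{lem:mean-field}, Corollary~\ref{cor:sub} and Lemma~\ref{lem:comparison}.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Fix $N$ and $\beta$, use the variable $\sqrt{\kappa M}(\lambda-1)$, and let $M\to\infty$. The ensemble converges to the Gaussian beta ensemble with weight $e^{-x^2/2}$. The Jacobi matrix of $\nu_N$ converges entrywise to the one with zero diagonal and off-diagonal entries $\sqrt{c+1},\sqrt{c+2},\dots$, which defines the associated Hermite measure. The two second moments are $1+\kappa(N-1)$ and $1+\kappa N$ for every $M$, so the inequalities for $(x-u)_+$ pass to the limit. Hence the analogue of Theorem~\ref{thm:order}(i) on $\R$ holds for Gaussian beta ensembles, with $\beta/4$ in place of $1/(2M)$.
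\item[(ii)] The order is not explained by monotonicity in $N$ at fixed $c$. In the Gaussian case, as $c\to\infty$, the particles divided by $\sqrt c$ freeze at the zeros of the Hermite polynomial $He_N$ divided by $\sqrt N$ \cite{DE05}. Their mean absolute value is $1/\sqrt2$ for $N=2$, but only $2/3$ for $N=3$.
\end{itemize}
\end{remark}

\subsection{Other weights}

The convex order does not require an explicit formula for the limit.

\begin{theorem}\label{thm:general}
Fix $c>0$ and $h$ as in case {\rm(A)}. Let $m_N$ be the mean measure of the ensemble \eqref{general}--\eqref{weight} with $\beta=2c/N$. Then $T\nu=0$ has exactly one solution $\nu\in\cP$, the measures $m_N$ converge weakly to $\nu$, and
\[
	\bra{m_N,f\circ h}\le\bra{\nu,f\circ h}
\]
for every $N\ge1$ and every convex function $f$ on $h((0,\infty))$.
\end{theorem}

\begin{proof}
For two solutions, Lemma~\ref{lem:comparison} applied in both directions gives $\Phi=0$, so they coincide. In view of Corollary~\ref{cor:sub} and Lemma~\ref{lem:comparison}, it remains to show that $\{m_N\}$ is tight on $(0,\infty)$ and that every limit point is a solution.

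Let $x_0$ be the zero of $h$. Let $\varphi\in C^1((0,\infty))$ vanish at $x_0$, with $\varphi'$ either nonnegative or compactly supported. Multiply \eqref{loop} by $\varphi'(u)$ and integrate, using $\int_u^\infty h\,dm_N=-\int_0^uh\,dm_N$ for $u<x_0$. This gives
\begin{equation}\label{weak}
	\bra{m_N,x\varphi'}+\frac{\kappa(N-1)}2\,\Ex\big[K(x_1,x_2)(\varphi(x_1)-\varphi(x_2))\big]=\bra{m_N,h\varphi}.
\end{equation}

Take $\varphi(x)=\sinh(\varepsilon\log(x/x_0))$, where $\varepsilon=\delta/(1+c)$ and $\delta$ is as in \eqref{delta}. Then $h\varphi\ge0$ and $x\varphi'\le\varepsilon(1+|\varphi|)$. By \eqref{coth} and the convexity of $\cosh$,
\[
	K(x_1,x_2)(\varphi(x_1)-\varphi(x_2))\le\sum_{i=1}^2\big(|\varphi(x_i)|+x_i\varphi'(x_i)\big).
\]
Therefore \eqref{weak} implies
\[
	\bra{m_N,|h\varphi|}\le\delta+(c+\delta)\bra{m_N,|\varphi|}.
\]
The right side is finite, by the bound on $v$ in the proof of Lemma~\ref{lem:loop}. Comparing with \eqref{delta}, we see that $\bra{m_N,|\varphi|}$ and $\bra{m_N,|h\varphi|}$ are bounded in $N$. Since $|\varphi|\to\infty$ at $0$ and $\infty$, the family $\{m_N\}$ is tight and $h$ is uniformly integrable. Pass to a subsequence along which $m_N\to\nu$. Then $\bra{\nu,|h|}<\infty$ and $\bra{\nu,h}=0$.

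Let $n(A)$ be the number of particles in an interval $A$. By Lemma~\ref{lem:negative}, the counts in two adjacent intervals have nonpositive covariance. Bisecting $(0,u)$ repeatedly into intervals $A_k$, we get
\[
	\Var[n((0,u))]\le\Ex\Big[\sum_kn(A_k)^2\Big]\longrightarrow\Ex[n((0,u))]\le N
\]
as the mesh tends to zero, because the particles are distinct. It follows that
\[
	\Prob(x_1<u,\ x_2<u')-m_N((0,u))\,m_N((0,u'))=O(1/N).
\]
Hence the law of $(x_1,x_2)$ converges to $\nu\otimes\nu$.

If $\varphi'$ has compact support, then $K(x,y)(\varphi(x)-\varphi(y))$ extends to a bounded continuous function on $(0,\infty)^2$. Thus \eqref{weak} passes to the limit:
\[
	\bra{\nu,x\varphi'}+\frac c2\iint K(x,y)(\varphi(x)-\varphi(y))\,d\nu(x)\,d\nu(y)=\bra{\nu,h\varphi}.
\]
For $\varphi'\ge0$ this gives $\bra{\nu,x\varphi'}\le\bra{\nu,|h|}\int\varphi'$, so $\nu$ has a locally bounded density. The identity now says that $T\nu=0$ almost everywhere. Since $I_\nu$ is continuous, the density has a continuous version, and $\nu$ is a solution in $\cP$.
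\end{proof}

For example, let $h(x)=(a+b)x/(1+x)-a$ with $a,b>c$. Then the particles $t_i=x_i/(1+x_i)$ form the beta Jacobi ensemble with weight
\[
	t^{a-\kappa(N-1)-1}(1-t)^{b-\kappa(N-1)-1}.
\]
Since $h$ is affine in $t$, its mean measure is below its high temperature limit in the usual convex order. The choices $h(x)=x-a-b/x$ with $b>0$, and $h(x)=rx^r-a$ with $0<r\le1$ and $a>c$, give the weights $x^\alpha e^{-x-b/x}$ and $x^\alpha e^{-x^r}$, where $\alpha=a-\kappa(N-1)-1$. For these, the order concerns the variable $h(x)$.

\section{Fluctuations with explicit centering}

In this section, $\gamma$ and $c$ again denote the limiting parameters. By \eqref{gap}, the task is to find the limit of $\pi_N$. Since the $\pi_N$ are probability measures, it suffices to study their moments.

\subsection{Polynomial test functions}

\begin{lemma}\label{lem:polynomial}
For each $r\ge1$, there is a polynomial $P_r(\gamma,\tau,\varepsilon)$ such that
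\[
	\Ex[\bra{L_N,x^r}]=P_r\Big(\frac NM,\frac2{\beta M},\frac1M\Big)\quad(N>r),\qquad
	\bra{\nu_{\gamma,c},x^r}=P_r\Big(\gamma,\frac\gamma c,0\Big).
\]
Moreover, $|\partial_\varepsilon P_r(\gamma,\tau,0)|\le4^rr^2(1+r\tau)^r$ for $0\le\gamma\le1$ and $\tau\ge0$.
\end{lemma}

\begin{proof}
The entry $(B_NB_N^t)^r(1,1)$ is a sum over the Dyck paths of length $2r$, of which there are at most $4^r$. Each term is a product of $r$ factors taken from $B_N(i,i)^2$ and $B_N(i+1,i)^2$ with $i\le r$. With $\tau=2/(\beta M)$ and $\varepsilon=1/M$,
\begin{align*}
	\Ex[B_N(i,i)^{2k}]&=\prod_{j=0}^{k-1}\big(1-(i-1)\varepsilon+j\tau\big),\\
	\Ex[B_N(i+1,i)^{2k}]&=\prod_{j=0}^{k-1}\big(N/M-i\varepsilon+j\tau\big).
\end{align*}
By independence and \eqref{same-mean}, the first formula holds with $P_r$ a sum of at most $4^r$ products of $r$ affine factors. At $\varepsilon=0$, each factor lies in $[0,1+r\tau]$, and its $\varepsilon$-derivative is at most $r$ in absolute value. This gives the bound. The second formula follows by letting $N\to\infty$ with $N/M=\gamma$ and $\beta N=2c$, since the mean moments then converge to those of $\nu_{\gamma,c}$ \cite[Section 3.2]{TT}.
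\end{proof}

\begin{lemma}\label{lem:pi}
Let $N\to\infty$ with $N/M\to\gamma\in(0,1)$ and $\beta N\to2c\in(0,\infty]$. There is a probability measure $\pi_{\gamma,c}$ on $[0,\infty)$, determined by its moments, such that $\bra{\pi_N,\psi}\to\bra{\pi_{\gamma,c},\psi}$ for every $\psi\in C([0,\infty))$ of polynomial growth. For every polynomial $f$, the right side of \eqref{b-infinity} equals $\frac\gamma2\bra{\pi_{\gamma,\infty},f''}$.
\end{lemma}

\begin{proof}
Put $\tau=\gamma/c$, which is zero for $c=\infty$. By \eqref{gap} and Lemma~\ref{lem:polynomial}, for $r\ge2$,
\begin{align}
	r(r-1)\bra{\pi_N,x^{r-2}}
	&=2M\Big[P_r\Big(\frac NM,\frac2{\beta M},0\Big)-P_r\Big(\frac NM,\frac2{\beta M},\frac1M\Big)\Big]\notag\\
	&\longrightarrow-2\,\partial_\varepsilon P_r(\gamma,\tau,0).\label{moments}
\end{align}
The limiting $k$th moment is at most $(Ck)^k$ for some constant $C$, so Carleman's condition holds. The method of moments gives the first assertion.

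Denote the right side of \eqref{b-infinity} by $b(f)$. For fixed $\beta$ and $M=N/\gamma$, it is known \cite{DE06} that
\[
	N\big(\Ex[\bra{L_N,x^r}]-\bra{mp_\gamma,x^r}\big)\longrightarrow\Big(\frac2\beta-1\Big)b(x^r).
\]
By Lemma~\ref{lem:polynomial}, $\bra{mp_\gamma,x^r}=P_r(\gamma,0,0)$, and this limit also equals
\[
	\gamma\Big(\frac2\beta\,\partial_\tau P_r+\partial_\varepsilon P_r\Big)(\gamma,0,0).
\]
The two expressions agree for all $\beta>0$. Hence $b(x^r)=-\gamma\,\partial_\varepsilon P_r(\gamma,0,0)$. Since $b$ vanishes on affine functions, \eqref{moments} gives the second assertion.
\end{proof}

\subsection{$C^2$ test functions}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:CLT}}]
By \eqref{gap} and Lemma~\ref{lem:pi},
\[
	N\big(\bra{\nu_N,f}-\Ex[\bra{L_N,f}]\big)=\frac N{2M}\bra{\pi_N,f''}\longrightarrow\frac\gamma2\bra{\pi_{\gamma,c},f''}=:b_c(f).
\]
To identify $b_\infty$, let $b$ be the functional in the previous proof, and put $k(u)=b((x-u)_+)$. The functional $2b$ is the difference between $(\delta_{\lambda_-}+\delta_{\lambda_+})/2$ and the arcsine law on $[\lambda_-,\lambda_+]$, and these two laws have the same mean. A convex function lies below its chord, so $k\ge0$. Also $k=0$ outside $[\lambda_-,\lambda_+]$, and Taylor's formula gives $b(f)=\int f''(u)k(u)\,du$. By Lemma~\ref{lem:pi}, the measures $k(u)\,du$ and $\frac\gamma2\pi_{\gamma,\infty}$ have the same moments, so they coincide. Thus $b_\infty(f)=b(f)$, which proves (i).

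By (i), the random variable in (ii) differs from the one in \eqref{TT-CLT} by a deterministic term $\sqrt\beta\cdot o(1)$. This tends to zero when $\beta$ is bounded, and (ii) follows.
\end{proof}

\end{document}
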